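# Which Product-Form Plumes Can Be Triangulated by Three Boundary Sensors?

Claude

*Autonomous unpublished manuscript*

**Abstract** - We consider planar plumes whose intensity is an unknown injection term times a known decay term. We ask for which decay terms any three sensors on the boundary of any bounded strictly convex region determine every origin inside it. We find all of them, assuming only that the decay term is positive and $C^1$ away from the origin and vanishes at infinity. They form two explicit families. A radial term $e^{-\phi(r)}$ qualifies exactly when $\phi'$ is positive and nondecreasing and $r/\phi'(r)$ is convex and nondecreasing. Thus $e^{-r^p}$ qualifies for $p=1$ and $p=2$, and for no exponent in between. For any other $C^3$ radial term with $\phi'>0$, even a whole arc of boundary sensors can fail. For a qualifying term, minimax localization from three or more boundary sensors has no spurious local minimum inside the region, whatever the sensor errors. In three or more dimensions, the analogous property characterizes Gaussian decay.

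**Keywords:** Product-form plume, difference triangulation, decay law, identifiability, convexity.

## 1 Introduction

A network that monitors a chemical or radiological release usually has to locate it without knowing its strength. Rao [1] studied plumes of intensity $A(t)e^{-r}$, where $r$ is the distance from the origin. The injection term $A(t)$ cancels from the ratio of two simultaneous readings, leaving a difference of distances. His Difference Triangulation Method (DTM) follows the curve on which one difference is constant and performs a binary search on a second one.

Rao stresses that exponential decay is an idealization. Since the injection term cancels for every decay law, it is natural to ask which other laws three sensors can triangulate. We study this question for sensors placed anywhere on the perimeter of a strictly convex monitoring region.

Uniqueness is well understood for distance differences. Schmidt [2] gave a planar criterion, Compagnoni et al. [3] analyzed the three-sensor map completely, and Boutin and Kemper [4] treated all dimensions. The geometric search and the sensor requirements of polygonal regions were studied in [5, 6]. Recent work on heat sources also fixes the propagation law and counts sensors [7]. Closer in spirit to our question, Dickerson, Eppstein and Wortman [8] give a sufficient condition for level sets of translates of a convex function to cross at most twice.

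The exponential case of our result follows from the known geometry of hyperbolas, and the Gaussian case reduces to linear equations. To our knowledge, the laws that share their behavior have not been determined. We present the following results:

(i) a classification of these laws in the plane, allowing anisotropy and a singularity at the origin;

(ii) a proof that, for other $C^3$ radial laws with a positive decay rate, no number of boundary sensors suffices for all regions and placements; and

(iii) consequences for noisy networks, and the classification in higher dimensions.

Section 2 formulates the problem, and Section 3 proves the classification. Section 4 gives examples and treats larger networks.

## 2 Difference Triangulation with General Decay

A *decay law* is a $C^1$ function $\Phi$ on $\mathbb R^2\setminus\{0\}$ with $\Phi(x)\to\infty$ as $|x|\to\infty$. A plume with origin $s$ has intensity
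$$I(x,t)=A(t)e^{-\Phi(x-s)},$$
where $\Phi$ is known and $A(t)>0$ is not. Arrival times of a front are not used. Ideal sensors at $S_i$ therefore reveal exactly the differences
$$\Delta_{ij}(s)=\Phi(S_i-s)-\Phi(S_j-s)=\ln\frac{I(S_j,t)}{I(S_i,t)}.$$

A *monitoring region* is a bounded open convex set $\Omega$ whose boundary contains no segment. We call $\Phi$ *triangulable* if, for every such $\Omega$ and all distinct $S_1,S_2,S_3\in\partial\Omega$, the map $(\Delta_{12},\Delta_{13})$ is injective on $\Omega$. Then $\Delta_{13}$ is strictly monotone along every arc in $\Omega$ on which $\Delta_{12}$ is constant, which is the property used by DTM.

Equivalently, for all $\Omega$ and all distinct $s,\tilde s\in\Omega$, the function
$$f_{s,\tilde s}(x)=\Phi(x-\tilde s)-\Phi(x-s)$$
takes no value three times on $\partial\Omega$. This condition makes sense without the growth assumption. We use two of its immediate properties.

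**(P1)** It is preserved by adding an affine function to $\Phi$ and by invertible linear changes of coordinates.

**(P2)** It fails if $\Phi$ is affine on a nonempty open set. Indeed, for small $\tilde s$, the function $f_{0,\tilde s}$ is then constant on an arc of a circle centered at $0$.

## 3 Classification of Decay Laws

Call $\phi\in C^1(0,\infty)$ *admissible* if $\phi'$ is positive and nondecreasing and
$$\omega(r)=\frac{r}{\phi'(r)}$$
is convex and nondecreasing. We state the radial case first and deduce it later from Theorem 3.

**Theorem 1** *A radial decay law $\Phi(x)=\phi(|x|)$ is triangulable if and only if $\phi$ is admissible.*

**Corollary 2** *Let $p>0$, and let $\alpha,\lambda\ge0$ be not both zero. The decay term $r^{-\alpha}e^{-\lambda r^p}$ is triangulable if and only if $\alpha=0$ and $p\in\{1,2\}$.*

Indeed, $\phi'$ is nondecreasing only if $\alpha=0$ and $p\ge1$. Then $\omega$ is a multiple of $r^{2-p}$, which is convex and nondecreasing exactly for $p=1$ and $p=2$.

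For the general case, recall that the *gauge* of a convex body $B$ with $0$ in its interior is the positively 1-homogeneous function $h$ with $B=\{h\le1\}$. It need not be even.

**Theorem 3** *A decay law $\Phi$ is triangulable if and only if it has one of the following forms:*

*(a) $\Phi(x)=c+h(x)$, where $h$ is the gauge of a strictly convex body;*

*(b) $\Phi(x)=w\cdot x+\phi(|Lx|)$, where $w\in\mathbb R^2$, the linear map $L$ is invertible, and $\phi$ is admissible.*

### 3.1 Sufficiency

Suppose that $f=f_{s,\tilde s}$ takes the same value at distinct points $S_1,S_2,S_3\in\partial\Omega$.

**Form (a).** We use Monge's classical crossing argument. The triangle inequality for $h$ is strict for independent vectors. Hence $f$ attains its maximum and minimum on $\partial\Omega$ once each, at the two boundary points on the line $s\tilde s$. Two of the $S_i$, say $S_1$ and $S_2$, therefore lie strictly on the same side of this line.

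These two are extreme points of $\overline\Omega$, so with $s,\tilde s$ they form a convex quadrilateral having $[s,\tilde s]$ as a side. After relabeling, $[s,S_1]$ and $[\tilde s,S_2]$ cross at a point $P$. Then
$$\begin{aligned}h(S_1-s)+h(S_2-\tilde s)&=h(S_1-P)+h(P-\tilde s)+h(S_2-P)+h(P-s)\\&>h(S_1-\tilde s)+h(S_2-s).\end{aligned}$$
Thus $f(S_2)>f(S_1)$, a contradiction.

**Form (b).** By (P1), let $\Phi=\phi(|x|)$. The profile $\phi$ is strictly increasing and unbounded, and extends continuously to $0$. Exchanging $s$ and $\tilde s$ if necessary, let the common value be $c\ge0$. If $c=0$, the three boundary points are collinear, which is impossible. So $c>0$.

Define
$$R=R(r)=\phi^{-1}(\phi(r)+c)>r,\qquad \chi(r)=R^2-r^2 .$$
For $r>0$ we have
$$R'=\frac{\phi'(r)}{\phi'(R)}=\frac{r\,\omega(R)}{R\,\omega(r)}\in(0,1],\qquad \chi'=2r\left(\frac{\omega(R)}{\omega(r)}-1\right)\ge0 .$$
The function $\chi'$ is locally Lipschitz. Convexity of $\omega$ gives, almost everywhere,
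$$\begin{aligned}\tfrac12\,\omega(r)\chi''(r)&=\omega(R)-\omega(r)+R'\,\big(r\omega'(R)-R\omega'(r)\big)\\&\ge \omega'(r)(R-r)(1-R')\ \ge\ 0 .\end{aligned}$$
So $\chi$ is convex and nondecreasing. Consequently
$$D(x)=|x-\tilde s|^2-|x-s|^2-\chi(|x-s|)$$
is concave. It has the same sign as $f(x)-c$.

The $S_i$ lie in the half-plane $H=\{x:|x-\tilde s|>|x-s|\}$. A ray from $\tilde s$ that enters $H$ stays in it. Along the part of such a ray in $H$, the derivative of $f$ at $x\ne s$ is
$$\phi'(|x-\tilde s|)-\phi'(|x-s|)\cos\angle(s,x,\tilde s)\ge0, \tag{1}$$
and the inequality is strict unless the ray passes through $s$.

Seen from $\tilde s$, the $S_i$ have distinct directions within an angle less than $\pi$. Let $S_2$ be the middle one. Its ray meets the open chord $S_1S_3$ at a point $P\in\Omega$. Hence a dilation about $\tilde s$, with ratio greater than one, sends $P$ to $S_2$.

Let $S_1^*,S_3^*$ be the images of $S_1,S_3$. By (1), both $D(S_1^*)$ and $D(S_3^*)$ are nonnegative, and at least one is positive. Since $S_2$ lies strictly between these images, concavity gives $D(S_2)>0$. This contradicts $f(S_2)=c$. □

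### 3.2 Necessity

Let $\Phi$ be triangulable, and put $T=\nabla\Phi$. The next two lemmas do not use the growth of $\Phi$.

**Lemma 4** *Let $K$ be a convex body with $0$ in its interior, and let $x_1,x_2,x_3,x_4$ be distinct points in cyclic order on $\partial K$. Then the segments $[T(x_1),T(x_3)]$ and $[T(x_2),T(x_4)]$ intersect.*

**Proof** Otherwise there are a vector $e$ and a number $\kappa$ such that $e\cdot T(x_i)-\kappa$ alternates strictly in sign. If $h_K$ is the gauge of $K$, then $\Omega=\{x:h_K(x)+\epsilon|x|<1\}$ is a monitoring region. For small $\epsilon$, the signs persist at the radial projections of the $x_i$ onto $\partial\Omega$.

As $t\downarrow0$, we have $f_{0,-te}/t\to e\cdot T$. Hence, for small $t$, the function $f_{0,-te}$ takes the value $t\kappa$ four times on $\partial\Omega$, a contradiction. □

**Lemma 5** *Let $|u|=1$, $0<a<b$ and $c<a$. If $y_n\ne0$ and $y_n\to cu$, then the distance from $T(au)$ to $[T(y_n),T(bu)]$ tends to zero.*

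**Proof** We may move $y_n$ off the line $\mathbb Ru$, changing $y_n$ and $T(y_n)$ by less than $1/n$. Let a bar denote reflection in this line, and fix $M>|c|$. For large $n$, the kite with vertices $bu,y_n,-Mu,\bar y_n$ is convex and has $0$ in its interior.

Choose $x_n\in[y_n,bu]$ with $x_n\cdot u=a$. By Lemma 4, the segment $[T(y_n),T(bu)]$ meets $[T(x_n),T(\bar x_n)]$. The latter shrinks to $T(au)$. □

Applying Lemma 5 to $u$ and $-u$ gives $T(au)\in[T(cu),T(bu)]$ for all nonzero $c<a<b$. Therefore
$$t\mapsto T(tu)\quad(t\ne0)\quad\text{moves monotonically along a line.} \tag{2}$$
Let $U$ be the open set of unit vectors $u$ for which $T$ is not constant on the ray $(0,\infty)u$.

**Case 1: $U$ is empty.** Then $T$ is bounded and $\Phi(ru)=c(u)+r\,u\cdot T(u)$. The oscillation of $\Phi$ on the circle of radius $r$ is $O(r)$, so $c(u)$ is constant. Thus $\Phi=c+h$, where $h$ is 1-homogeneous and, by growth, positive away from $0$. The set $B=\{h\le1\}$ is compact and star-shaped.

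Suppose a supporting line $\xi\cdot x=1$ touches $B$ at two points $x_1,x_3$. The function $k(x)=h(x)-\xi\cdot x$ is nonnegative, and both $k$ and $\nabla k$ vanish on the rays through these points. Put $x_4=-(x_1+x_3)$. Since $x_4\cdot\nabla k(x_4)=k(x_4)>0$, we have $\nabla k(x_4)\ne0$.

Let $x_2$ lie in the open convex sector between $x_1$ and $x_3$. Applying Lemma 4 to the four directions on the unit circle gives $0\in[\nabla k(x_2),\nabla k(x_4)]$. So, within the sector, $k$ is constant along lines perpendicular to $\nabla k(x_4)$. Each such line reaches the boundary of the sector, where $k=0$. Thus $k$ vanishes on the sector, contrary to (P2).

Every supporting line therefore touches $B$ only once. It follows that $\operatorname{conv}B$ is strictly convex and that its boundary lies in $B$. Since $B$ is star-shaped, $B=\operatorname{conv}B$. This is form (a).

**Case 2: $U$ is nonempty.** We obtain form (b) in four steps.

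*Step 1: $T$ has a limit at $0$.* For $u\in U$, let $\Lambda_u$ be the line in (2). Suppose all these lines have the same direction, say that of the first coordinate vector $e_1$. Then, for $\lambda>0$,
$$T(\lambda x)-T(x)=\nabla\big(\Phi(\lambda x)/\lambda-\Phi(x)\big)$$
is always parallel to $e_1$. Being a gradient, it depends only on the first coordinate of $x$ on each side of the vertical axis.

Since $U$ is open, this gradient is nonzero, for some $\lambda$, at a point off that axis. It is then nonzero along a whole vertical line, so $U$ contains an open semicircle with endpoints $\pm e_2$. For $u$ in this semicircle, $\partial_2\Phi(tu)$ is independent of $t\ne0$. By continuity the same holds for $u=e_2$. But then $\Phi(te_2)$ cannot tend to $+\infty$ in both directions.

Hence two lines $\Lambda_u,\Lambda_v$ cross at a single point $w$. Let $y_n\to0$, and choose $0<a<b$ with $T(au)\ne T(bu)$. By Lemma 5, $T(y_n)$ lies on a line through $T(bu)$ that converges to $\Lambda_u$. Likewise, it lies on a line converging to $\Lambda_v$. Thus $T(y_n)\to w$.

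Subtract $w\cdot x$ and a constant from $\Phi$. Now $\Phi$ and $T$ extend continuously by zero at the origin, and we still have $\Phi(x)+\Phi(-x)\to\infty$.

*Step 2: the level curves are homothetic.* For each unit vector $u$, this growth gives an $M>0$ with $u\cdot(T(Mu)-T(-Mu))>0$, and the same $M$ works for nearby $u$. The line in (2) now passes through $0$. It is therefore spanned by $u+\beta(\theta)u^\perp$, where $\beta$ is a continuous $\pi$-periodic function of the polar angle $\theta$ of $u$. Moreover, $u\cdot T(tu)$ is nondecreasing in $t$.

In polar coordinates, $\partial_\theta\Phi=\beta(\theta)\,r\,\partial_r\Phi$. So $\Phi$ is constant on the curves $r=r_0\exp(-\int_0^\theta\beta)$. If $\int_0^\pi\beta\ne0$, all these curves spiral into the origin and $\Phi\equiv0$, which is impossible. Consequently
$$h=r\exp\int_0^\theta\beta$$
is well defined, even, 1-homogeneous, and positive and $C^1$ away from $0$. We have $\Phi=\phi(h)$ with $\phi(r)=\Phi(re_1)$. The derivative $G=\phi'$ is nondecreasing and $G(0)=0$. By (P2), $G(r)>0$ for $r>0$.

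*Step 3: $h$ is a Euclidean norm.* Take any $u$ with $h(u)=1$, and any $m$ with $h(m)=1$ and $m\cdot\nabla h(u)=0$. They are independent because $u\cdot\nabla h(u)=1$. By (P1), use coordinates in which $u=(1,0)$ and $m=(0,1)$. Then $T(\pm u)=\pm(G(1),0)$.

Fix $t\ne0$. Let $y$ and $z$ be the left and right members of the pair $\epsilon(0,1)$, $\epsilon(t,1)$. For small $\epsilon$, apply Lemma 4 to the convex pentagon with vertices $-u,y,z,u,-m$. It gives $\sigma,\tau\in[0,1]$ with
$$\sigma T(-u)+(1-\sigma)T(z)=\tau T(u)+(1-\tau)T(y).$$
As $\epsilon\to0$, we have $T(y),T(z)\to0$, so the first coordinates show that $\sigma+\tau\to0$. The second coordinate of $T(\epsilon m)$ is $G(\epsilon)>0$. Comparing second coordinates therefore gives
$$\lim_{\epsilon\to0}\frac{G(\epsilon\,h(t,1))}{G(\epsilon)}\,\partial_2h(t,1)=1. \tag{3}$$
This also holds for $t=0$.

We now use the standard argument of regular variation. The range of $h(\cdot,1)$ contains $[1,\infty)$. By (3), $\lim_{\epsilon\to0}G(\epsilon\lambda)/G(\epsilon)$ exists in $(0,\infty)$ for all $\lambda\ge1$, and hence for all $\lambda>0$. This limit is multiplicative and nondecreasing in $\lambda$. It therefore equals $\lambda^{p-1}$ for some $p\ge1$ depending only on $G$.

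By (3) and homogeneity,
$$h(a,b)^{p-1}\,\partial_2h(a,b)=b^{p-1}\qquad(b>0).$$
Since $\partial_2h(1,0)=0$, we must have $p>1$. Integrating in $b$ and using evenness yields
$$h(au+bm)^p=|a|^p+|b|^p. \tag{4}$$

Equation (4) holds for every pair $(u,m)$ chosen as above. It shows that $u^*=2^{-1/p}(u+m)$ and $m^*=2^{-1/p}(u-m)$ form another such pair. Evaluating $h(u^*+m^*)^p$ with each pair gives $2^{p-1}=2$. Hence $p=2$, and $h(x)=|Lx|$ for an invertible $L$.

*Step 4: $\phi$ is admissible.* By (P1), let $L$ be the identity, so that $T(x)=x/\omega(|x|)$. Take independent $x_1,x_3$ and $0<\lambda<1$. Put $x_2=\lambda x_1+(1-\lambda)x_3$ and $\omega_i=\omega(|x_i|)$.

The segment $[T(x_1),T(x_3)]$ meets the line $\mathbb Rx_2$ only at
$$\frac{x_2}{\lambda\omega_1+(1-\lambda)\omega_3}.$$
By Lemma 4, applied to the triangle with vertices $x_1,x_3,-x_2$, this point lies in $[-x_2/\omega_2,\ x_2/\omega_2]$. Hence $\omega_2\le\lambda\omega_1+(1-\lambda)\omega_3$.

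So $a\mapsto\omega(\sqrt{a^2+b^2})$ is convex for each $b>0$. Being even, it is nondecreasing for $a\ge0$. Letting $b\to0$ shows that $\omega$ is convex and nondecreasing. Together with Step 2, this gives form (b) and proves Theorem 3. □

Theorem 1 now follows. A radial law of form (a) has profile $c+\lambda r$ with $\lambda>0$, which is admissible. A radial law of form (b) has $w=0$ by evenness, so its profile is a rescaled admissible one. The converse is a special case of (b).

## 4 Examples and Larger Networks

Table 1 lists some radial laws. The third row describes exponential decay from a source at unit height. The fifth uses Huber's function [9], which is quadratic near the origin and linear far away. The admissible functions $\omega$ form an infinite-dimensional convex cone, since it contains $\max(t,r)$ for every $t\ge0$.

| Decay term | $\omega(r)$ | Triangulable |
|---|---|---|
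| $e^{-r}$ | $r$ | yes |
| $e^{-r^2}$ | $1/2$ | yes |
| $e^{-\sqrt{1+r^2}}$ | $\sqrt{1+r^2}$ | yes |
| $(1+r)e^{-r}$ | $1+r$ | yes |
| $\exp\left(-\int_0^r\min(t,1)\,dt\right)$ | $\max(1,r)$ | yes |
| $e^{-r^{3/2}}$ | $2\sqrt r/3$ | no |
| $r^{-2}$ | $r^2/2$ | no |
| $r^{-2}e^{-r}$ | $r^2/(r+2)$ | no |

Table 1: Applications of Theorem 1.

For a concrete failure, take the decay term $r^{-2}$ and sensors at $(-3,\pm4)$ and $(-5,0)$. A unit source at $(1,0)$ gives the same readings as a source of strength $25$ at $(25,0)$. Both lie inside any ellipse through the three sensors and $(26,0)$.

### 4.1 More Than Three Sensors

When three sensors can fail for a sufficiently smooth radial law, arbitrarily many can fail.

**Theorem 6** *Let $\Phi=\phi(|x|)$ be a decay law with $\phi\in C^3(0,\infty)$ and $\phi'>0$. If $\phi$ is not admissible, there are a monitoring region $\Omega$ and distinct $s,\tilde s\in\Omega$ such that $f_{s,\tilde s}$ is constant on an arc of $\partial\Omega$.*

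**Proof** We have $\omega^2\phi''=\omega-r\omega'$. Suppose that $\phi''\omega'\ge0$ and $\phi''\omega''\ge0$ everywhere. By this identity, if either $\phi''$ or $\omega'$ is negative, the other is positive. So both are nonnegative. On an interval where $\omega''<0$ we would have $\phi''=0$, making $\omega$ linear there, which is absurd. Thus $\phi$ would be admissible. Hence, at some $r$, either $\phi''\omega'<0$ or $\phi''\omega''<0$.

Let $P$ have polar coordinates $(r,\theta)$ with $0<\theta<\pi/2$. Put $F=\partial_1\Phi$ and $c=F(P)>0$. The level curve of $F$ through $P$ is the zero set of $Q(x)=e_1\cdot x-c\,\omega(|x|)$. A tangent vector $v$ at $P$ has radial component $\phi'\sin\theta/r$ and angular component $\phi''\cos\theta$. At $P$,
$$P\cdot\nabla Q=c\,\omega^2\phi'',\qquad D^2Q(v,v)=-c\left(\frac{\omega''(\phi')^2\sin^2\theta}{r^2}+\frac{\omega'(\phi'')^2\cos^2\theta}{r}\right).$$
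Choosing $\theta$ near $0$ or near $\pi/2$ makes these quantities nonzero and of the same sign. The curve then has nonzero curvature, and bends toward the open side of its tangent that contains $0$.

Near $P$ we have $f_{0,-te_1}/t\to F$ in $C^2$. For small $t>0$, the level curve of $f_{0,-te_1}$ through $P$ therefore bends toward the side containing both origins. Take a short closed arc of it. At each point of the arc, take the disc of a fixed large radius that is tangent on this side. All these discs contain the arc and a common neighborhood of both origins. The interior of their intersection is the required region. □

We next allow sensor errors. Let $n\ge3$ distinct sensors on $\partial\Omega$ report arbitrary values $M_i>0$. Put $\delta_{ij}=\ln(M_j/M_i)$ and
$$E_\infty(x)=\max_{i,j}|\Delta_{ij}(x)-\delta_{ij}|,\qquad E_2(x)=\sum_{i<j}(\Delta_{ij}(x)-\delta_{ij})^2 .$$
The sets $\{E_\infty\le\gamma\}$ are $n$-sensor analogues of the precision regions in [1]. The next result combines triangulability with the classical alternation argument for unisolvent families [10]. A related uniqueness result for minimum-width annuli appears in [11].

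**Theorem 7** *Let $\Phi$ be triangulable.*

*(i) For arbitrary measurements, any local minimizer of $E_\infty$ in $\Omega$ is its unique global minimizer over $\Omega$.*

*(ii) For exact measurements from $s\in\Omega$, the only local minimizer of $E_2$ in $\Omega$ is $s$.*

For a law that is not triangulable, both statements fail for some three sensors with exact measurements.

**Proof** A continuous function $f$ on $\partial\Omega$ that takes no value three times is strictly monotone on both arcs joining its minimum to its maximum. This has two consequences.

- If $f(P)=f(Q)$ with $P\ne Q$, then $f-f(P)$ has opposite strict signs on the two open arcs between $P$ and $Q$.
- No four points $P_1,\dots,P_4$ in cyclic order satisfy $\max\{f(P_1),f(P_3)\}\le\min\{f(P_2),f(P_4)\}$.

Fix $x\in\Omega$, an open boundary arc $J$ with distinct endpoints $P,Q$, and a point $Z\in J$. The map
$$y\mapsto\big(\Phi(Q-y)-\Phi(P-y),\ \Phi(Z-y)-\Phi(P-y)\big)$$
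is continuous and injective on $\Omega$, so it is open by invariance of domain. We can therefore keep its first coordinate fixed and lower its second. This gives points $y$ arbitrarily close to $x$ such that
$$f_{x,y}-f_{x,y}(P)\ \text{ is zero at }P,Q,\text{ negative on }J,\text{ and positive on the other arc.} \tag{5}$$

Put $\rho_i(x)=\Phi(S_i-x)+\ln M_i$. Then $\Delta_{ij}-\delta_{ij}=\rho_i-\rho_j$ and $\rho_i(y)=\rho_i(x)+f_{x,y}(S_i)$.

(i) Let $x$ be a local minimizer. If $E_\infty(x)=0$, triangulability gives the claim. Otherwise call a sensor *high* or *low* if its value $\rho_i(x)$ is maximal or minimal.

If two boundary points separated the high sensors from the low ones, (5) would decrease $E_\infty$. So four sensors alternate between high and low in cyclic order. For any $y\ne x$ with $E_\infty(y)\le E_\infty(x)$, the values of $f_{x,y}$ at high sensors are at most its values at low sensors. This contradicts the second consequence above.

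(ii) Here $\rho_i(x)=\ln A+f_{s,x}(S_i)$ and $E_2=n\min_a\sum_i(\rho_i-a)^2$. If $x\ne s$, the $\rho_i(x)$ are not all equal. Let $a$ be their mean. On $\partial\Omega$, the function $\ln A+f_{s,x}-a$ vanishes at two points $P,Q$, is positive on one arc $J$, and is negative on the other.

Choose $y$ near $x$ as in (5), and replace $a$ by $a+f_{x,y}(P)$. Every nonzero residual decreases in absolute value, and every zero residual stays zero. Hence $E_2(y)<E_2(x)$. □

### 4.2 Higher Dimensions

Decay laws and monitoring regions are defined in $\mathbb R^d$ as in Section 2.

**Theorem 8** *Let $d\ge3$. Any $d+1$ affinely independent sensors on the boundary of any monitoring region determine every origin inside it if and only if the decay law $\Phi$ is a quadratic polynomial with positive definite Hessian.*

**Proof** The condition says that every level set of $f_{s,\tilde s}$ on $\partial\Omega$ lies in a hyperplane. It holds for such a quadratic, since $f_{s,\tilde s}$ is then affine and nonconstant.

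Conversely, we first show that each directional derivative $F=\partial_e\Phi$ is monotone on every line missing $0$. Otherwise, after possibly replacing $e$ by $-e$, such a line contains points $x_1,x_2,x_3$ in order with
$$F(x_2)>\kappa>\max\{F(x_1),F(x_3)\}.$$
Choose a small $v$, independent of $x_1,x_3$, with $F(x_2\pm v)>\kappa$. The four points $x_1,x_3,x_2\pm v$ lie on an ellipse in a plane missing $0$, and hence on an ellipsoid enclosing $0$.

For small $t>0$, the function $f_{0,-te}-t\kappa$ is negative at $x_1,x_3$ and positive at $x_2\pm v$. Its zeros on the ellipsoid lie in a hyperplane. The two open caps cut off by this hyperplane are connected, so they carry opposite signs, and the function vanishes on their common boundary. The hyperplane thus strictly separates $[x_1,x_3]$ from $[x_2-v,x_2+v]$. This is impossible, since both contain $x_2$.

Now restrict $\Phi$ to a two-dimensional plane missing $0$, and take $e$ parallel to it. In this plane, the superlevel sets of $\partial_e\Phi$ are convex and have convex complements. The nontrivial ones are therefore nested half-planes. In coordinates on the plane, this gives $\partial_e\Phi(x)=\psi_e(n_e\cdot x)$.

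By growth, $\partial_e\Phi$ is not constant along any line of direction $e$. So each $\psi_e$ is nonconstant. Also, $n_{e_1}$ and $n_{e_2}$ are independent, since otherwise a direction perpendicular to both would violate this observation. Hence
$$\psi_{e_1}(a)+\psi_{e_2}(b)=\psi_{e_1+e_2}(\alpha a+\beta b)\qquad(a,b\in\mathbb R)$$
with $\alpha\beta\ne0$. This is Pexider's equation, whose continuous solutions are affine. So $\Phi$ is quadratic on the plane.

Every line missing $0$ lies in such a plane. By continuity, $\Phi$ has degree at most two on every segment missing $0$. All its third distributional derivatives therefore vanish on the connected set $\mathbb R^d\setminus\{0\}$. Thus $\Phi$ is a quadratic polynomial, and growth makes its Hessian positive definite. □

## 5 Conclusions

We determined the $C^1$ decay laws for which three arbitrarily placed boundary sensors identify a product-form plume in every bounded strictly convex region. The exponential law of [1] and the Gaussian law both qualify. They can be joined through qualifying laws such as $e^{-\sqrt{a^2+r^2}}$, up to rescaling, but not through the laws $e^{-r^p}$.

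The classification concerns all regions and all placements, and a fixed shape may admit more laws. For example, inverse powers of distance are identified in a disc, because each Apollonius circle separates its two origins. It would be interesting to classify the laws for a given region, and to replace differentiability by continuity in Theorem 3.
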